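# A Sharp Participation Threshold for the Price of Anarchy in Bernoulli Congestion Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a Bernoulli congestion game, players of unit weight are active independently with given probabilities. We ask how small these probabilities must be for the game to inherit the bound $B(d)$ on the price of anarchy of nonatomic games whose costs are polynomials of degree at most $d$ with nonnegative coefficients. Cominetti, Scarsini, Schröder, and Stier-Moses obtained this bound in the limit of vanishing probabilities, and conjectured that it already holds below a positive threshold. We prove the conjecture and show that, for every $d$, the best threshold valid for all games is
$$\bar u_d=\frac{d}{(d+1)^{1+1/d}\,(2^d-1)}.$$
For every larger probability the bound fails, even in a game with strictly dominant strategies. We also give an explicit lower bound on the worst-case price of anarchy for every degree and probability. This lower bound is exact in a neighborhood of the threshold and, when $d$ is sufficiently large, at every probability.

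## 1. Introduction

Wardrop's model [16] treats traffic as a continuum of negligible users, and this leads to strong efficiency guarantees. When costs are polynomials of degree at most $d$ with nonnegative coefficients, Roughgarden [13] showed that the worst-case price of anarchy (PoA) is
$$B(d)=\frac1{1-\mu_d},\qquad\text{where}\quad \mu_d:=\max_{t\ge0}\,(t-t^{d+1})=\frac{d}{(d+1)^{1+1/d}}.$$
Thus $B(d)\sim d/\ln d$. With atomic players of unit weight the worst case is instead $\Theta(d/\ln d)^{d+1}$ [1].

Bernoulli congestion games lie between these models: players are atomic, but each one is active with probability at most $u$. Cominetti, Scarsini, Schröder, and Stier-Moses [8] fix the resources and strategy sets and let $u\to0$ while the expected demands converge. They prove that the PoA tends to that of a nonatomic game, so that its limit is at most $B(d)$. For affine costs no limit is needed, because the bound $B(1)=4/3$ holds in every game with $u\le1/4$ [9]. In [8, Section 7] they conjecture that higher degrees also have a threshold.

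To see what governs such a threshold, consider a link with cost $x^d$. A player who has the link to herself pays $1$. If a second player plans to use it and is active with probability $u$, her expected cost rises by
$$a:=u\,(2^d-1).\tag{1}$$
This surcharge can keep her off a link that she would have to herself in the social optimum. Encounters among three or more players create similar effects. We show that they play no role in the threshold, which is reached exactly when $a=\mu_d$.

### 1.1. Our Contribution

Our results hold for mixed equilibria and heterogeneous probabilities, with no restriction on the size or structure of the game.

(a) *The exact threshold* (Theorem 1). For every $d\ge1$ the PoA is at most $B(d)$ whenever $u\le\bar u_d:=\mu_d/(2^d-1)$. For each $u>\bar u_d$ we construct a game whose unique equilibrium violates this bound. The price of stability (PoS) therefore has the same threshold.

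| $d$ | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|
| $B(d)$ | 1.33 | 1.63 | 1.90 | 2.15 | 2.39 |
| $\bar u_d$ | 0.2500 | 0.1283 | 0.0675 | 0.0357 | 0.0188 |

(b) *The PoA above the threshold* (Theorem 2). We give an explicit lower bound for all $d$ and $u$. It is exact just above $\bar u_d$, and it is exact on all of $(0,1]$ once $d$ exceeds an absolute constant.

(c) *Growth rates* (Corollary 1). Probabilities that are polynomially small in $d$ still allow a PoA of $\Omega(d/\ln d)^d$. For $u=\mathrm e^{-\alpha d}$ we compute the exponential growth rate of the worst-case PoA, which has infinitely many kinks as a function of $\alpha$.

### 1.2. Related Literature

Tight PoA bounds for nonatomic games are due to Roughgarden and Tardos [15] and Roughgarden [13]. For atomic games, the affine case was settled in [3, 6] and the polynomial case by Aland et al. [1]. Roughgarden [14] characterized the worst case for any class of costs by an infinite family of smoothness inequalities. Chandan, Paccagnan, and Marden [4] gave a finite linear program for a bounded number of players. In another asymptotic regime, Wu et al. [17] studied the convergence of the atomic PoA on a fixed network as demand grows.

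Congestion games with randomly active players appear in Meir et al. [12] and Angelidakis, Fotakis, and Lianeas [2]. The work closest to ours is Cominetti et al. [9]. They show that equal probabilities are the worst case and compute the PoA for affine costs at every $u$. Part of that curve also follows from Kleer and Schäfer [11]. In particular, the threshold $1/4$ for $d=1$ is known. We are not aware of an earlier proof that a threshold valid for all games exists for any $d\ge2$.

We start from the reductions of [9, 14]. The difficulty is that the resulting inequalities are asymptotically tight for large loads, so there is no room for an approximation error. We expand the expected costs in binomial coefficients and charge the error of each order to the slack of the order below it. Our counterexample combines the bypass network of [9] with resources indexed by pairs of players, a device from the PoS constructions of Christodoulou and Koutsoupias [7] and Christodoulou and Gairing [5].

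### 1.3. Organization of the Paper

Section 2 defines the games and recalls the reduction to smoothness inequalities. Section 3 determines the threshold, and Section 4 studies larger probabilities. Section 5 lists open questions. Appendix A proves the reduction, and Appendix B treats large degrees.

## 2. Bernoulli Congestion Games: Definitions and Notations

### 2.1. Games and Their Inefficiency

A game has a finite set $\mathscr E$ of resources, with costs $c_e:\{1,2,\dots\}\to\mathbb R_+$, and finitely many players. Player $i$ has a strategy set $\mathscr S_i\subseteq2^{\mathscr E}$ and an activity indicator $U_i\sim\mathsf{Bernoulli}(u_i)$, with $u_i>0$. Under a mixed profile $\boldsymbol\sigma$ she draws a strategy $S_i$. All these variables are independent.

The load of $e$ is $X_e=\sum_iU_i\mathbb 1_{\{e\in S_i\}}$, and the expected cost of player $i$ is $\mathsf E[U_i\sum_{e\in S_i}c_e(X_e)]$. A profile is an *equilibrium* if no player can lower her expected cost by deviating.

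The expected social cost $\mathsf{ESC}(\boldsymbol\sigma)$ is the sum of the players' expected costs. Its minimum $\mathsf{Opt}$ is attained at a pure profile and is assumed positive. As in [8], the planner does not observe who is active. The PoA and PoS are the largest and smallest values of $\mathsf{ESC}/\mathsf{Opt}$ over equilibria.

For an integer $d\ge1$, let $\mathscr C_d$ be the class of nondecreasing costs $c$ for which $c(x)/x^d$ is nonincreasing. It contains all polynomials of degree at most $d$ with nonnegative coefficients. We write $\mathsf{PoA}_d(u)$ and $\mathsf{PoS}_d(u)$ for the suprema over games with costs in $\mathscr C_d$ and $\max_iu_i\le u$. All our examples use multiples of $x^d$, so the results also hold when the suprema are restricted to those polynomials.

### 2.2. Smoothness Inequalities

Fix $d$ and $u\in(0,1]$. For $Z_k\sim\mathsf{Binomial}(k,u)$, set
$$\gamma_k:=\mathsf E[(1+Z_k)^d],\qquad G(k):=k\gamma_{k-1},\qquad G(0):=0.$$
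Thus $\gamma_k$ is the expected cost of a resource with cost $x^d$ to an active player when $k$ other players have chosen it. Newton's expansion of $(1+x)^d$ and the identity $\mathsf E\binom{Z_k}j=u^j\binom kj$ give
$$\gamma_k=\sum_{j=0}^dA_j\binom kj,\qquad G(k)=\sum_{j=0}^dA_j\,(k-j)\binom kj,\tag{2}$$
where
$$A_j:=u^j\sum_{i=0}^j(-1)^{j-i}\binom ji(i+1)^d=u^j\,j!\left\{{d+1\atop j+1}\right\}>0.\tag{3}$$
The braces denote Stirling numbers of the second kind. Note that $A_0=1$ and $A_1=a$. The sequence $\gamma_k$ is increasing and convex, and $\gamma_k\sim(uk)^d$ as $k\to\infty$.

Call a pair $(\lambda,\mu)\in[1,\infty)\times(0,1)$ *admissible* if
$$F(k,\ell):=\ell\gamma_k-\lambda G(\ell)-\mu G(k)\le0\quad\text{for all integers }k,\ell\ge0.\tag{4}$$
The inequality is automatic for $\ell=0$ and for $\ell>k$, so only $1\le\ell\le k$ needs to be checked.

**Proposition 1.** *The value $\mathsf{PoA}_d(u)$ is the infimum of $\lambda/(1-\mu)$ over admissible pairs.*

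Apart from the passage from $x^d$ to $\mathscr C_d$, this follows from [9, 14]. Appendix A gives a complete proof.

## 3. The Participation Threshold

**Theorem 1.** *Let $d\ge1$ and $\bar u_d=\mu_d/(2^d-1)$.*

(a) *If $0<u\le\bar u_d$, then $\mathsf{PoA}_d(u)=\mathsf{PoS}_d(u)=B(d)$.*

(b) *If $\bar u_d<u\le1$, there is a game with $u_i\equiv u$ and costs that are multiples of $x^d$ in which every player has a strictly dominant strategy and the PoS exceeds $B(d)$.*

### 3.1. The Upper Bound

We set $\mu_0:=0$. The first lemma bounds each order of the expansion (2) separately.

**Lemma 1.** *Let $\mu\in(0,1)$, $\lambda\ge\max\{1,(\mu_d/\mu)^d\}$, and $1\le\ell\le k$. Define*
$$b_j:=(k-j)\binom kj\ge0,\qquad\delta_j:=\mu\Big(1-\frac{\mu_j}{\mu_d}\Big),\qquad f_j:=\ell\binom kj-\lambda(\ell-j)\binom\ell j-\mu b_j.$$
*Then $f_j\le b_{j-1}-\delta_jb_j$ for $1\le j\le d$, and*
$$F(k,\ell)=\sum_{j=0}^dA_jf_j\le\sum_{j=0}^{d-1}(A_{j+1}-\delta_jA_j)\,b_j.\tag{5}$$

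*Proof.* Let $1\le j\le d$, and note that $b_{j-1}=j\binom kj$. We claim that
$$\ell\binom kj-\lambda(\ell-j)\binom\ell j\le b_{j-1}+\mu_j\lambda^{-1/j}\,b_j.$$
If $\ell\le j$, the left side equals $\ell\binom kj\le b_{j-1}$. If $\ell>j$, put $t=(\ell-j)/(k-j)$. Since $\ell\le k$,
$$\binom\ell j\Big/\binom kj=\prod_{i=0}^{j-1}\frac{\ell-i}{k-i}\ge t^j.$$
The left side is therefore at most $\binom kj\big[j+(k-j)(t-\lambda t^{j+1})\big]$. The claim follows because $\max_{t\ge0}(t-\lambda t^{j+1})=\mu_j\lambda^{-1/j}$.

By assumption $\lambda^{-1/j}\le\lambda^{-1/d}\le\mu/\mu_d$, which gives the bound on $f_j$. Finally, $f_0=(1-\lambda)\ell-\mu k\le-\delta_0b_0$ and $\delta_d=0$. Multiplying by $A_j$ and summing yields (5). ∎

The next lemma shows that the term $j=0$ in (5) is the first to become positive as $u$ grows.

**Lemma 2.** *Let $d\ge2$. The ratios $A_{j+1}/A_j$ are nonincreasing in $j$. Moreover, there are constants $\kappa_d<1$, with $\kappa_d\to0$ as $d\to\infty$, such that for $1\le j\le d-1$*
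$$1-\frac{\mu_j}{\mu_d}\ge(d-j)\frac{\ln(d+1)}{d^2}\qquad\text{and}\qquad\frac{A_{j+1}}{A_j}\le\kappa_d\,a\Big(1-\frac{\mu_j}{\mu_d}\Big).\tag{6}$$

*Proof.* Regard $\mu_x=x(1+x)^{-1-1/x}$ as a function of a real $x>0$, and put $y=\ln(1+x)$. Then
$$\frac{\mu_x'}{\mu_x}=\frac y{x^2},\qquad\frac{\mu_x''}{\mu_x}=\frac{y^2}{x^4}+\frac1{x^2(1+x)}-\frac{2y}{x^3}\le0,$$
where the inequality uses $x/(1+x)\le y\le x$. Hence $\mu_x$ is increasing and concave, and its tangent at $d$ gives the first inequality in (6).

Harper [10] proved that $\sum_i\left\{{n\atop i}\right\}x^i$ has only real zeros. By Newton's inequalities, $\left\{{d+1\atop j+1}\right\}/\binom dj$ is then log-concave in $j$. By (3), this says that $A_{j+1}/((d-j)A_j)$ is nonincreasing. So $A_{j+1}/A_j$ is nonincreasing as well, and for $j\ge1$
$$\frac{A_{j+1}}{A_j}\le\frac{d-j}{d-1}\,a\,\omega_d,\qquad\omega_d:=\frac{A_2}{A_1^2}=\frac{3^d-2^{d+1}+1}{4^d-2^{d+1}+1}\le\Big(\frac34\Big)^d.$$
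The second inequality in (6) thus holds with
$$\kappa_d:=\frac{d^2\,\omega_d}{(d-1)\ln(d+1)},$$
which tends to zero. We have $\kappa_2=8/(9\ln3)$, $\kappa_3=54/(49\ln4)$, and $\kappa_4=32/(27\ln5)$, all below $1$. For $d\ge5$,
$$\kappa_d\le\frac5{4\ln6}\,d\Big(\frac34\Big)^d\le\frac{25}{4\ln6}\Big(\frac34\Big)^5<0.83.\qquad∎$$

*Proof of the upper bound in Theorem 1(a).* Take $(\lambda,\mu)=(1,\mu_d)$, so that $\delta_j=\mu_d-\mu_j$. The assumption $u\le\bar u_d$ means that $a\le\mu_d$, that is, $A_1\le\delta_0A_0$. Lemma 2 then gives $A_{j+1}\le\delta_jA_j$ for $1\le j\le d-1$. By (5) the pair is admissible, and Proposition 1 yields $\mathsf{PoA}_d(u)\le B(d)$. ∎

### 3.2. A Game with Dominant Strategies

Take $k=\ell+n$ players, each active with probability $u$, of whom $\ell$ are *captive* and $n\ge2$ are *flexible*. Given $\beta\ge0$ and $\tau>0$, the resources are:

- a shared resource $h$, with cost $x^d/\gamma_{k-1}$;
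- a private resource $p_i$ for each flexible player $i$, with cost $\tau x^d$;
- a resource $e_{ij}$ for each ordered pair of distinct flexible players, with cost $\beta x^d/(n-1)$.

A captive player has the single strategy $\{h\}$. A flexible player $i$ chooses between
$$s_i=\{h\}\cup\{e_{ij}:j\ne i\}\qquad\text{and}\qquad s_i'=\{p_i\}\cup\{e_{ji}:j\ne i\}.$$
A resource $e_{ij}$ is chosen by two players only when $i$ plays $s_i$ and $j$ plays $s_j'$. These resources therefore penalize disagreement between flexible players.

*Proof of Theorem 1(b) and of the lower bound in (a).* Suppose that exactly $m$ flexible players $j\ne i$ play $s_j'$. Conditionally on being active, player $i$ pays
$$\frac{\gamma_{k-1-m}}{\gamma_{k-1}}+\beta\Big(1+a\frac m{n-1}\Big)\ \text{ for }s_i,\qquad\tau+\beta\Big(1+a\frac{n-1-m}{n-1}\Big)\ \text{ for }s_i'.$$
The first cost minus the second is convex in $m$. Its values at $m=0$ and $m=n-1$ are
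$$1-\beta a-\tau\qquad\text{and}\qquad\frac{\gamma_\ell}{\gamma_{k-1}}+\beta a-\tau.$$

Fix $0\le\beta\le1/(4a)$ and $\tau=1-\beta a+\varepsilon$ with $\varepsilon>0$. Let $k\to\infty$ with $\ell/k\to t:=(d+1)^{-1/d}$. Then $\gamma_\ell/\gamma_{k-1}\to1/(d+1)\le1/2$, so both values are eventually negative. Hence $s_i$ is strictly dominant and the equilibrium is unique.

Its expected social cost is $u(k+n\beta)$. If all flexible players choose $s_i'$, the expected social cost is $u\big(\ell\gamma_{\ell-1}/\gamma_{k-1}+n(\tau+\beta)\big)$. Put $y=(1-t)\beta$ and note that $t-t^{d+1}=\mu_d$. As $k\to\infty$ and then $\varepsilon\to0$, the ratio of the two costs tends to
$$\frac{1+y}{t^{d+1}+(1-t)(1-\beta a+\beta)}=\frac{1+y}{(1-\mu_d)(1+y)-y(a-\mu_d)}.$$
For $\beta=0$ this equals $B(d)$, so $\mathsf{PoS}_d(u)\ge B(d)$ for every $u$. For $\beta=1/(4a)$ and $a>\mu_d$ it exceeds $B(d)$, which proves (b). ∎

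**Remark 1.** The threshold is exponentially small even on parallel links. Let $n$ players choose among $n$ links with cost $x^d$. Uniform randomization is an equilibrium. By (2), applied with probability $u/n$, an active player then pays at least $1+a(n-1)/n$, compared with $1$ at the optimum. For large $n$ this ratio exceeds $B(d)$ as soon as $u>B(d)\,\bar u_d$.

## 4. The Price of Anarchy above the Threshold

We single out two families of inequalities in (4): those with $\ell=1$, and those obtained as $k,\ell\to\infty$. They lead to the functions
$$\Lambda_1(\mu):=\max_{k\ge0}\big(\gamma_k-\mu G(k)\big),\qquad\Lambda_\infty(\mu):=\max_{r\ge0}\,(r^d-\mu r^{d+1})=\Big(\frac{\mu_d}\mu\Big)^d,$$
where $k$ is an integer and $r$ is real. Define
$$L_d(u):=\min_{0<\mu<1}\frac{\max\{\Lambda_1(\mu),\Lambda_\infty(\mu)\}}{1-\mu}.\tag{7}$$
The minimum exists because the objective is continuous and diverges at both endpoints.

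When $a>\mu_d$, let $\hat\mu$ be the solution in $(0,\mu_d)$ of
$$\hat\mu^{\,d}\,(1+a-\hat\mu)=\mu_d^{\,d}.\tag{8}$$
It exists and is unique, since on this interval the left side increases from $0$ to more than $\mu_d^{\,d}$.

**Theorem 2.**

(a) *For all $d\ge1$ and $u\in(0,1]$ we have $\mathsf{PoA}_d(u)\ge L_d(u)\ge B(d)$.*

(b) *For each $d\ge2$ there is $\varepsilon_d>0$ such that, for $\bar u_d<u\le\bar u_d+\varepsilon_d$,*
$$\mathsf{PoA}_d(u)=L_d(u)=1+\frac a{1-\hat\mu}.\tag{9}$$

(c) *There is an absolute constant $d_0$ such that $\mathsf{PoA}_d(u)=L_d(u)$ for all $d\ge d_0$ and all $u\in(0,1]$.*

*Proof of (a).* Let $(\lambda,\mu)$ be admissible. Taking $\ell=1$ in (4) gives $\lambda\ge\Lambda_1(\mu)$. Dividing (4) by $G(\ell)$ and letting $\ell\to\infty$ with $k/\ell\to r$ gives $\lambda\ge\Lambda_\infty(\mu)$. Proposition 1 yields the first inequality.

The function $\Lambda_\infty(\mu)/(1-\mu)$ decreases on $(0,d/(d+1)]$, and so it is at least $B(d)$ for $\mu\le\mu_d$. For $\mu\ge\mu_d$ we use $\Lambda_1(\mu)\ge1$. ∎

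Part (b) rests on a criterion that we shall also use for large degrees.

**Lemma 3.** *Let $d\ge2$ and $a>\mu_d$, and put $\nu:=\hat\mu-A_2/A_1$. Then (9) holds provided that*
$$\kappa_da\le\hat\mu,\qquad\nu\ge\tfrac14,\qquad a(1-2\nu)\le\hat\mu.\tag{10}$$
*In particular, for each fixed $a_0$ and all sufficiently large $d$, (9) holds whenever $\mu_d<a\le a_0$.*

*Proof.* For $\mu\ge\hat\mu$, the term $k=1$ gives $\Lambda_1(\mu)/(1-\mu)\ge1+a/(1-\hat\mu)$. For $\mu\le\hat\mu$, the same lower bound holds for $\Lambda_\infty(\mu)/(1-\mu)$, by monotonicity and (8). Hence $L_d(u)\ge1+a/(1-\hat\mu)$.

It remains to show that $(\lambda,\hat\mu)$ is admissible for $\lambda=1+a-\hat\mu=\Lambda_\infty(\hat\mu)>1$. Let $1\le\ell\le k$ and $n=k-\ell$. By (6) and (10) we have $A_{j+1}\le\delta_jA_j$ for $2\le j\le d-1$. Applying Lemma 1 only to the orders $j\ge2$, we obtain
$$\begin{aligned}F(k,\ell)&\le f_0+af_1+A_2b_1\\&=-a\ell-\hat\mu n+a\big[\ell k-\lambda\ell(\ell-1)-\nu k(k-1)\big]\\&\le a\big[\ell n-\nu k(k-1)\big]-\hat\mu n.\end{aligned}$$
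Now $k(k-1)-2n(2\ell-1)=(n-\ell)(n-\ell+1)\ge0$, because $n-\ell$ is an integer. Using $\nu\ge1/4$ and $\ell\ge1$, we conclude that
$$F(k,\ell)\le n\big[a\big(\ell-2\nu(2\ell-1)\big)-\hat\mu\big]\le n\big[a(1-2\nu)-\hat\mu\big]\le0.$$

For the last assertion, (8) gives $\hat\mu\ge\mu_d(1+a_0)^{-1/d}\to1$, while $A_2/A_1\le\kappa_da_0\to0$. Thus (10) holds for large $d$. ∎

*Proof of Theorem 2(b) and (c).* As $a\downarrow\mu_d$ we have $\hat\mu\to\mu_d$. By Lemma 2, the limit of $\nu$ is at least $\mu_d-\kappa_d(\mu_d-1/4)>1/4$. All three conditions in (10) are therefore strict in the limit, which proves (b). For (c), see Appendix B. ∎

**Example 1.** Let $d=4$, the usual degree in road traffic models, and $u=1/10$. Then $\gamma_1=5/2$ and $\gamma_2=9/2$. The term $k=1$ shows that the objective in (7) is at least $4$ for $\mu\ge1/2$, and the term $k=2$ does the same for $\mu\le1/2$. Hence $\mathsf{PoA}_4(1/10)\ge4$, whereas $B(4)\approx2.15$.

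To read off growth rates, observe that if $\mu<1$ and $\lambda\ge\Lambda_1(\mu)$, then $\gamma_0\le\lambda$ and $\gamma_k\le\lambda+k\gamma_{k-1}$. Dividing by $k!$ and summing gives
$$u^k(k+1)^d\le\gamma_k\le\mathrm e\,k!\,\lambda\qquad\text{for all }k\ge0.\tag{11}$$

**Corollary 1.**

(a) *For fixed $x>0$, $\mathsf{PoA}_d(x2^{-d})/B(d)\to\max\{1,x\}$ as $d\to\infty$.*

(b) *For fixed $\alpha>0$,*
$$\lim_{d\to\infty}\frac1d\ln\mathsf{PoA}_d(\mathrm e^{-\alpha d})=\chi(\alpha):=\max_{k=0,1,\dots}\big(\ln(k+1)-\alpha k\big).$$

(c) *For $\beta\ge0$ and $d\ge3$, $\mathsf{PoA}_d(d^{-\beta})\ge\mathrm e^{-1}\big(\mathrm e^{-1-\beta}d/\ln d\big)^d$.*

The function $\chi$ is continuous and has a kink at $\ln(1+1/k)$ for every $k\ge1$.

*Proof.* (a) Here $a\to x$ and $\mu_d\to1$. If $a\le\mu_d$, the ratio is $1$. Otherwise (9) holds for large $d$ by Lemma 3. Equation (8) gives $\hat\mu=\mu_d-O(1/d)$, while $1-\mu_d\sim(\ln d)/d$. The ratio is then $a+o(1)$.

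(b) Theorem 2(a) and (11) give $\mathsf{PoA}_d(u)\ge u^k(k+1)^d/(\mathrm e\,k!)$ for each $k$, which proves the lower bound. For the upper bound take $\mu=d/(d+1)$ in (7). Then $\Lambda_\infty(\mu)<1$, and (2) shows that $\gamma_k\le\mu G(k)$ for $k\ge d+2$. With $u=\mathrm e^{-\alpha d}$ and $d$ large,
$$L_d(u)\le(d+1)\gamma_{d+1}\le(d+1)\sum_{i=0}^{d+1}\big((d+1)u\big)^i(i+1)^d\le(d+2)^2\,\mathrm e^{d\,\chi(\alpha-\ln(d+1)/d)}.$$
Theorem 2(c) concludes the argument.

(c) Take $k=\lfloor d/\ln d\rfloor$ in the same lower bound, and use $u^k/k!\ge d^{-(1+\beta)k}\ge\mathrm e^{-(1+\beta)d}$. ∎

## 5. Conclusions and Perspectives

The asymptotic efficiency guarantee of [8] holds for all finite games up to the probability $\bar u_d\sim2^{-d}$, and no further. Restricting attention to better equilibria does not move this threshold.

We have not proved that $\mathsf{PoA}_d=L_d$ on all of $(0,1]$ for every degree, and the constant $d_0$ produced by our proof is very large. Equality holds for $d=1$ by the formula in [9], and for $u=1$ by the analysis in [1]. We conjecture that it always holds. The exact PoS above the threshold is also left open here for $d\ge2$, as is the exact threshold for parallel links, which lies between $\bar u_d$ and $B(d)\bar u_d$.

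## Appendix A. Smoothness Inequalities: Proof of Proposition 1

*Passing from $x^d$ to $\mathscr C_d$.* Let $(\lambda,\mu)$ be admissible. For $c\in\mathscr C_d$ put $\gamma_k^c=\mathsf E[c(1+Z_k)]$ and $G^c(k)=k\gamma^c_{k-1}$, with $G^c(0)=0$. We claim that $\gamma_n^c\ge\gamma_n\gamma_k^c/\gamma_k$ for $n\le k$.

For $u=1$ this is the definition of $\mathscr C_d$. For $u<1$, give $i\in\{0,\dots,k\}$ the probability
$$\pi(i):=\mathsf P(Z_k=i)(1+i)^d/\gamma_k.\tag{12}$$
The functions $c(1+i)/(1+i)^d$ and $\mathsf P(Z_n=i)/\mathsf P(Z_k=i)$ are both nonincreasing in $i$. Their covariance under $\pi$ is therefore nonnegative, which is the claim.

Multiplying (4) by $\gamma^c_k/\gamma_k$ now gives, for $1\le\ell\le k$,
$$\ell\gamma_k^c\le\lambda G^c(\ell)+\mu G^c(k).\tag{13}$$
The cases $\ell=0$ and $\ell>k$ are again automatic.

*Upper bound.* Write $U_i=V_iW_i$ with independent $V_i\sim\mathsf{Bernoulli}(u_i/u)$ and $W_i\sim\mathsf{Bernoulli}(u)$. Let $\boldsymbol\sigma$ be an equilibrium and $\boldsymbol s^*$ an optimal pure profile. Set
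$$K_e=\sum_iV_i\mathbb 1_{\{e\in S_i\}},\qquad K_e^*=\sum_iV_i\mathbb 1_{\{e\in s_i^*\}}.$$
Averaging first over the $W_i$ gives
$$\mathsf{ESC}(\boldsymbol\sigma)=u\sum_e\mathsf E[G^{c_e}(K_e)],\qquad\mathsf{Opt}=u\sum_e\mathsf E[G^{c_e}(K_e^*)].$$
By deviating to $s_i^*$, player $i$ pays at most $u\,\mathsf E[V_i\sum_{e\in s_i^*}\gamma^{c_e}_{K_e}]$. Summing the equilibrium conditions and applying (13), we get
$$\mathsf{ESC}(\boldsymbol\sigma)\le u\sum_e\mathsf E[K_e^*\gamma^{c_e}_{K_e}]\le\lambda\,\mathsf{Opt}+\mu\,\mathsf{ESC}(\boldsymbol\sigma).$$

*Lower bound.* We use the cyclic construction of [1, 14]. Index the players by $\mathbb Z_n$ and let $u_i\equiv u$. For $k\ge0$ and $\ell\ge1$ with $k+\ell\le n$, a *ring* of type $(k,\ell)$ and weight $w>0$ consists of $n$ resources indexed by $\mathbb Z_n$, each with cost $wx^d$. The first strategy of player $i$ contains resources $i+1,\dots,i+k$, and her second strategy contains the next $\ell$. With several rings we take unions.

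Let $P$ be the supremum of the PoA over these games. We may assume that $P<\infty$. For each type put
$$D=\ell\gamma_k-G(k),\qquad H=G(k)-P\,G(\ell).$$
If $\sum wD\ge0$, where the sum is over the rings, then the first strategies form an equilibrium. Comparison with the second strategies gives $\sum wH\le0$. This last inequality is trivial when the first strategies are empty.

A single ring shows that $D\ge0$ implies $H\le0$. The type $(0,1)$ has $D>0$, so $z:=\inf\{-H/D:D>0\}$ is finite and nonnegative. Combining a type with $D>0$ and a type with $D'<0$, with respective weights $-D'$ and $D$, gives $H'\le(-D')(-H/D)$. Hence $H+zD\le0$ for every type, that is,
$$z\,\ell\gamma_k\le P\,G(\ell)+(z-1)G(k).$$
Taking $\ell=1$ and $k\to\infty$ shows that $z>1$, and the type $(0,1)$ shows that $P\ge z$. Thus $(\lambda,\mu)=(P/z,\,1-1/z)$ is admissible, and $\lambda/(1-\mu)=P\le\mathsf{PoA}_d(u)$. ∎

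## Appendix B. Large Degrees: Proof of Theorem 2(c)

### B.1. Auxiliary Estimates

For $k\ge1$ put $\xi_k:=G(k)/\gamma_k\in(0,k)$.

**Lemma 4.** *For every $k\ge1$:*

(a) $u(1+1/k)^d\le\gamma_k/\gamma_{k-1}\le(1+1/k)^d$;

(b) $\xi_{k+1}\le\xi_k+1$;

(c) $u\,\mathrm e^{d/x}\ge x/\xi_k$, *where* $x=k-\xi_k$.

*Proof.* Conditioning on one Bernoulli summand gives
$$\mathsf E[Z_k^{d+1}]=uG(k),\qquad\mathsf E[(k-Z_k)(1+Z_k)^d]=(1-u)G(k).\tag{14}$$

(a) The lower bound follows from $\gamma_k\ge u\,\mathsf E[(2+Z_{k-1})^d]$ and $1+Z_{k-1}\le k$. For the upper bound, (14) gives $u\gamma_{k-1}/k^d=\mathsf E[(Z_k/k)^{d+1}]$. This is nonincreasing in $k$ by Jensen's inequality, since a sample mean is the average of its leave-one-out means.

(b) By (2), $k-\xi_k$ is the mean of $j$ under the weights $A_j\binom kj$. These weights are those for $k+1$ multiplied by the decreasing factor $1-j/(k+1)$. Hence $k-\xi_k\le k+1-\xi_{k+1}$.

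(c) The function $\phi(y)=y^{d+1}/(1+y)^d$ is increasing and convex on $[0,\infty)$. By (14), the distribution $\pi$ in (12) has mean $k-(1-u)\xi_k\ge x$, and the mean of $\phi$ under $\pi$ is $u\xi_k$. Jensen's inequality gives $u\xi_k\ge\phi(x)\ge x\,\mathrm e^{-d/x}$. ∎

**Lemma 5.** *If $a\ge1/2$, the minimum in (7) is attained at some $\mu\ge1/4$.*

*Proof.* Let $k$ be the largest maximizer of $h_k:=\gamma_k-G(k)/4$. The differences $h_1-h_0=a-1/4$ and $h_2-h_1=a+A_2-(1+2a)/4$ are nonnegative, so $k\ge2$. If $\xi_k<1$, Lemma 4(b) would give
$$\frac{h_{k+1}-h_k}{\gamma_k}=\frac{k+1}{\xi_{k+1}}-1-\frac{k+1-\xi_k}4\ge\frac{k-\xi_k}{1+\xi_k}-\frac{k+1-\xi_k}4\ge0,$$
contradicting the choice of $k$. Hence $\gamma_k\le G(k)$, and $(\gamma_k-\mu G(k))/(1-\mu)$ is nonincreasing in $\mu$. For $\mu<1/4$, the value of $\Lambda_1(\mu)/(1-\mu)$ is therefore at least its value at $1/4$. The same holds for $\Lambda_\infty(\mu)/(1-\mu)$. ∎

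### B.2. The Three Regimes

Fix the following absolute constants, in this order:
$$\theta_0=5(50\mathrm e^4)^{7/2},\qquad\alpha_0=\frac{\mathrm e^{-3}}{\theta_0},\qquad J=\Big\lceil\frac2{\alpha_0}\Big\rceil,$$
$$\delta=\frac14\Big(1-\frac{\mu_J}{\mu_{J+1}}\Big),\qquad k_0=\Big\lceil J+\frac{2J}\delta\Big\rceil,\qquad a_0=\mathrm e\,k_0!.$$
Throughout, $d$ is large in terms of these constants only.

**Regime 1: $a\le a_0$.** If $a\le\mu_d$, use Theorems 1(a) and 2(a). Otherwise use Lemma 3.

In the other two regimes $a>a_0$. Choose a minimizer $\mu\ge1/4$ in (7), and set $\lambda=\max\{\Lambda_1(\mu),\Lambda_\infty(\mu)\}\ge1$. It suffices to prove that $(\lambda,\mu)$ is admissible. Suppose instead that $F(k,\ell)>0$ for some $k,\ell$. Since $\lambda\ge\Lambda_1(\mu)$, we have $2\le\ell\le k$. Dropping either negative term in (4) gives
$$\gamma_k>\lambda\gamma_{\ell-1}\ge\lambda(1+a)\qquad\text{and}\qquad\xi_k<4\ell.\tag{15}$$

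**Regime 2: $a>a_0$ and $u\le\mathrm e^{-\alpha_0d}$.** By (11) and (15) we have $\mathrm e\,k!>a_0$, so $k>k_0$. For $1\le j\le J$ we have $\delta_j\ge\delta$, and therefore
$$A_jb_{j-1}=\frac j{k-j}A_jb_j\le\tfrac12\delta_jA_jb_j.$$

For fixed $j$, (3) gives $A_j/u^j\sim(j+1)^d$ as $d\to\infty$. Hence $A_{J+1}/A_J\le2u\,\mathrm e^{d/(J+1)}\le2\mathrm e^{-\alpha_0d/2}$. By Lemma 2 this also bounds the later ratios, whereas $\delta_j\ge\ln(d+1)/(4d^2)$ for $j\le d-1$. It follows that
$$A_{j+1}b_j\le\tfrac12\delta_jA_jb_j\qquad\text{for }J\le j\le d-1.$$
Adding the two families of inequalities shows that the right side of (5) is nonpositive, a contradiction.

**Regime 3: $a>a_0$ and $u>\mathrm e^{-\alpha_0d}$.** Put $\theta=\lambda^{1/d}$. By (11) and $n!\le n^n$,
$$\theta\ge\mathrm e^{-1}(n+1)(u/n)^{n/d}\qquad\text{for all }n\ge1.\tag{16}$$
Taking $n=\lfloor1/\alpha_0\rfloor$ gives $\theta\ge\theta_0$ as soon as $d\ge n\ln n$.

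Lemma 4(a) gives $\gamma_k/\gamma_{\ell-1}\le((k+1)/\ell)^d$, so (15) implies $k+1>\theta\ell$. Write $\xi=\xi_k$, $x=k-\xi$, and $\eta=x/\xi$. Since $\xi<4(k+1)/\theta$,
$$x\ge(1-5/\theta)(k+1)\ge0.9\,(k+1),\qquad\eta\ge\theta/5.$$
By Lemma 4(c),
$$\mathrm e^{d/x}\ge u\,\mathrm e^{d/x}\ge\eta.\tag{17}$$
In particular $x\le d/2$, because $\eta\ge\mathrm e^2$.

We next show that $\xi\le25\mathrm e^4$. We may assume $\xi\ge1$. For $n=\lfloor x\rfloor$, (17) gives $u/n\ge\mathrm e^{-d/x}/\xi$, and so $(u/n)^{n/d}\ge\mathrm e^{-1}\xi^{-1/2}$. Substituting in (16),
$$5\eta\ge\theta\ge\mathrm e^{-2}x\,\xi^{-1/2}=\mathrm e^{-2}\eta\,\xi^{1/2},$$
which proves the bound on $\xi$.

Finally, define $i$ by $i+1=\lceil2(k+1)/3\rceil$. Since $k+1>\theta_0$, we have $i+1\le0.7(k+1)\le7x/9$. Lemma 4(a), (17), and the choice of $\theta_0$ give
$$\frac{\gamma_i}{\gamma_{i-1}}\ge u\,\mathrm e^{d/(i+1)}\ge u\,\mathrm e^{d/x}\,\mathrm e^{2d/(7x)}\ge\eta^{9/7}\ge50\mathrm e^4\eta\ge2\xi\eta=2x\ge2i.$$
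Thus $G(i)\le\gamma_i/2$. Using in turn $\lambda\ge\Lambda_1(\mu)$, Lemma 4(a), and (15) together with $1+a\ge u2^d$, we obtain
$$\lambda\ge\frac{\gamma_i}2\ge\frac12\Big(\frac23\Big)^d\gamma_k>\frac\lambda2\,u\Big(\frac43\Big)^d.$$
This is impossible for large $d$, since $u>\mathrm e^{-\alpha_0d}$ and $\alpha_0<\ln(4/3)$. ∎

## References

[1] Aland S, Dumrauf D, Gairing M, Monien B, Schoppmann F (2011) Exact price of anarchy for polynomial congestion games. *SIAM J. Comput.* 40(5).

[2] Angelidakis H, Fotakis D, Lianeas T (2013) Stochastic congestion games with risk-averse players. *Proc. SAGT*.

[3] Awerbuch B, Azar Y, Epstein A (2005) The price of routing unsplittable flow. *Proc. STOC*.

[4] Chandan R, Paccagnan D, Marden JR (2019) When smoothness is not enough: Toward exact quantification and optimization of the price-of-anarchy. arXiv:1904.10915.

[5] Christodoulou G, Gairing M (2016) Price of stability in polynomial congestion games. *ACM Trans. Econom. Comput.* 4(2).

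[6] Christodoulou G, Koutsoupias E (2005) The price of anarchy of finite congestion games. *Proc. STOC*.

[7] Christodoulou G, Koutsoupias E (2005) On the price of anarchy and stability of correlated equilibria of linear congestion games. *Proc. ESA*.

[8] Cominetti R, Scarsini M, Schröder M, Stier-Moses N (2023) Approximation and convergence of large atomic congestion games. *Math. Oper. Res.* 48(2):784–811. arXiv:2001.02797.

[9] Cominetti R, Scarsini M, Schröder M, Stier-Moses N (2025) Ordinary and prophet planning under uncertainty in Bernoulli congestion games. *Oper. Res.*, doi:10.1287/opre.2023.0252. Earlier version: Price of anarchy in Bernoulli congestion games with affine costs, arXiv:1903.03309.

[10] Harper LH (1967) Stirling behavior is asymptotically normal. *Ann. Math. Statist.* 38(2).

[11] Kleer P, Schäfer G (2019) Tight inefficiency bounds for perception-parameterized affine congestion games. *Theoret. Comput. Sci.* 754.

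[12] Meir R, Tennenholtz M, Bachrach Y, Key P (2012) Congestion games with agent failures. *Proc. AAAI*.

[13] Roughgarden T (2003) The price of anarchy is independent of the network topology. *J. Comput. System Sci.* 67(2).

[14] Roughgarden T (2015) Intrinsic robustness of the price of anarchy. *J. ACM* 62(5).

[15] Roughgarden T, Tardos É (2002) How bad is selfish routing? *J. ACM* 49(2).

[16] Wardrop JG (1952) Some theoretical aspects of road traffic research. *Proc. Inst. Civil Engineers, Part II* 1.

[17] Wu Z, Möhring RH, Ren C, Xu D (2020) A convergence analysis of the price of anarchy in atomic congestion games. arXiv:2007.14769.
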